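# Variational Inference for Discriminative Learning with an Exact Surrogate and the Optimal Gradient–Domination Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discriminative training of latent variable models from incomplete features, where the objective contains a log integral with a negative sign. Miyaguchi et al. (2022) gave a surrogate objective whose stochastic gradient is at most $9K$ when the log densities have gradients at most $K$. They also showed that its excess loss does not dominate the original one. We determine the exact price of a bounded gradient. Suppose an objective is computed from log densities alone, is exact for exact encoders, has gradient bound $BK$, and uses $k$ draws for the negative term. Then $B\ge4$, and if the normalized importance weights are at most $M$, the best possible domination constant is

$$\max\left\{1,\ \frac{4}{B\,\bigl(1-(1-1/M)^k\bigr)}\right\}.$$

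One objective attains this value for all $M$ at once. It clips the weights at a random threshold, chosen so that the log integral of the clipped model has an unbiased estimate for every encoder. For unbounded weights with bounded Rényi divergence, we determine the optimal nonlinear form of domination up to constants.

## 1 Introduction

We consider predicting a target $y$ from an incomplete feature vector $u$. A generative model can express what it means for an entry to be missing, while the conditional likelihood $p(y|u,\theta)$ measures the quality of the prediction. Miyaguchi et al. (2022) combine the two under the name DIG, for discriminative inference with incomplete features for generative models.

The obstacle is the term $-\ln p(u|\theta)$, which calls for an upper bound on an intractable integral. Their conditional evidence lower bound (CELBO) supplies one, but it contains a power of an importance weight and has unbounded gradients. Their main result is a surrogate parametrization, CELBO-SP, that preserves the parameters at which the bound is tight and has gradient at most $9K$.

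This leaves two problems. The negative term carries a variational gap that additional samples do not reduce. Moreover, the excess loss of the surrogate does not dominate that of the original objective (their Proposition 6), so the justification for the surrogate applies only at exact optima.

We address both by randomizing the surrogate. The resulting objective has no variational gap in its negative term, preserves the tight parameters, and has gradient at most $4K$. A one-parameter extension attains the best possible domination constant for every gradient bound, sample size and weight bound (Theorem 6).

Section 2 fixes the notation and the notion of domination. Section 3 presents the objective and its guarantees. Section 4 compares it with existing objectives, Section 5 discusses earlier work, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Preliminary

### 2.1 DIG with Latent Variable Models

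The model is a density $p(y,u,z|\theta)$ with latent variable $z$. Both it and its marginal $p(u,z|\theta)$ can be evaluated. There are two encoders, $q_\phi(z):=q(z|y,u,\phi)$ and $q_\psi(z):=q(z|u,\psi)$, and $q_\psi$ is positive wherever $p(u,z|\theta)$ is. Put

$$r(z):=\frac{p(y,u,z|\theta)}{q_\phi(z)},\qquad w(z):=\frac{p(u,z|\theta)}{q_\psi(z)},\qquad Z:=p(u|\theta)=\mathbb E_{q_\psi}w .$$

We draw $z_0\sim q_\phi$ and $z_1,\dots,z_k\sim q_\psi$ independently, and write $w_i:=w(z_i)$. The *inputs* of an objective are

$$a:=\ln p(y,u,z_0|\theta),\quad b:=\ln q_\phi(z_0),\quad c_i:=\ln p(u,z_i|\theta),\quad d_i:=\ln q_\psi(z_i)\quad(0\le i\le k). \tag{1}$$

The symbol $\mathbb E$ averages over the Monte-Carlo draws. The symbol $\mathbb E_*$ also averages over $(y,u)$ drawn from the true law $\theta^*$. An *instance* is a tuple $(\theta^*,\theta,\phi,\psi)$ for which the inputs, $\ln Z$ and $\ln p(y|u,\theta^*)$ are integrable. Statements about a fixed $(y,u)$ assume that the inputs are integrable there.

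For $M>1$, an instance is *$M$-bounded* if $w\le MZ$ almost surely. We write

$$s_k(M):=1-(1-1/M)^k .$$

Finally, $\vee$ and $\wedge$ denote maximum and minimum, $\ln^+x:=0\vee\ln x$, and $H_k:=\sum_{j=1}^k1/j$.

### 2.2 Black-Box Objectives and Domination

**Definition 1** (Black-box objective). *A black-box objective with $k$ samples and gradient constant $B$ is a function $\Phi:\mathbb R^{2k+4}\to\mathbb R$ of the inputs (1) such that:*

1. *$\Phi$ is $B$-Lipschitz in the supremum norm;*
2. *for every model, $\mathbb E\Phi=\ln p(y|u,\theta)$ whenever both encoders equal the corresponding posteriors.*

*An objective* with a critic *has one more input, $f=f(u;\xi)$, and must satisfy condition 2 only when $f=\ln Z$. Objectives have no critic unless we say so.*

An objective that uses independent noise is identified with its average over that noise. For smooth $\Phi$, condition 1 says exactly that the stochastic gradient has norm at most $BK$ whenever each input has gradient norm at most $K$.

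**The existing surrogate.** Let $\alpha>1$, $v_i:=w_ie^{-f}$ and $G(v):=(1\vee v)^{-1}(1+\alpha\ln^+v)^{1/\alpha}$. CELBO-SP is

$$\ln r(z_0)+\ln G(v_0)-\tfrac1\alpha\bigl(v_1G(v_1)\bigr)^\alpha-f+\tfrac1\alpha . \tag{2}$$

It is a black-box objective with a critic, $k=1$ and $B=9$. Here the gradient hypothesis covers all inputs, including $c_0$ and $d_0$, which (2) also evaluates.

**Discrepancies.** If $Z$ were known, one would maximize the *ideal objective*

$$\mathcal L_{\rm id}(\theta,\phi):=\mathbb E\ln r(z_0)-\ln Z=\ln p(y|u,\theta)-\mathrm{KL}\bigl(q_\phi\,\|\,p(z|y,u,\theta)\bigr).$$

The excess losses of the ideal objective and of $\Phi$ are

$$\delta_{\rm id}:=\mathbb E_*[\ln p(y|u,\theta^*)-\mathcal L_{\rm id}],\qquad \delta_\Phi:=\mathbb E_*[\ln p(y|u,\theta^*)-\Phi].$$

Thus $\delta_{\rm id}$ is the predictive divergence $D_{\mathrm{KL}(y|u)}(\theta^*\|\theta):=\mathbb E_*\ln\frac{p(y|u,\theta^*)}{p(y|u,\theta)}$ plus the usual gap of the evidence lower bound. The discrepancy of CELBO, evaluated at its best critic, is

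$$\delta_{\rm CELBO}=\delta_{\rm id}+\mathbb E_*\Bigl[\tfrac1\alpha\ln\mathbb E(w_1/Z)^\alpha\Bigr]. \tag{3}$$

**Challenge: Domination with bounded gradients.** We say that $\Phi$ has *domination constant* $C$ on a class of instances if $\delta_{\rm id}\le C\delta_\Phi$ throughout the class. CELBO satisfies this with $C=1$ but has no finite gradient constant. We ask which pairs $(B,C)$ are possible.

## 3 Variational Inference with a Random Threshold

### 3.1 An Exact Surrogate

For a threshold $t>0$, let $Z(t):=\mathbb E_{q_\psi}[w\wedge t]$ and define the clipped model $\theta^t$ by

$$p(y,z|u,\theta^t):=\frac{p(y,u,z|\theta)}{Z(t)}\Bigl(1\wedge\frac t{w(z)}\Bigr). \tag{4}$$

For fixed $t$, the term $\ln Z(t)$ is another intractable log integral. We therefore draw independent uniform variables $V_1,\dots,V_k$ on $(0,1)$ and use the random threshold

$$\tau:=\max_{1\le i\le k}\,w_i/V_i .$$

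The key fact is that the law of $Z(\tau)/\tau$ depends on neither the model nor the encoder.

Let $R:=\max_{0\le i\le k}\ln w_i-\min_{0\le i\le k}\ln w_i$. For $\lambda\ge0$, define *CELBO with a random threshold* (CELBO-RT) by

$$\hat{\mathcal L}_{k,\lambda}:=\ln r(z_0)-\ln(w_0\vee\tau)+H_k-\lambda R . \tag{5}$$

Write $\mathcal L_{k,\lambda}:=\mathbb E\hat{\mathcal L}_{k,\lambda}$, and let $\delta_{k,\lambda}$ be its excess loss. The basic objective has $\lambda=0$. A positive $\lambda$ trades a larger gradient for stronger domination.

**Proposition 2** (Exactness). *The variable $Z(\tau)/\tau$ has the law of the minimum of $k$ independent uniform variables. Consequently, for every $q_\psi$ and $k\ge1$,*

$$\mathbb E\ln Z(\tau)=\mathbb E\ln\tau-H_k,\qquad \mathcal L_{k,0}=\mathbb E_\tau\,\mathcal L_{\rm id}(\theta^\tau,\phi).$$

Hence the negative log integral of the surrogate needs no variational approximation. Define the averaged surrogate and the remaining gap by

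$$p(y|u,\theta^\sharp):=\mathbb E_\tau\,p(y|u,\theta^\tau),\qquad \Delta_{k,\lambda}:=\ln p(y|u,\theta^\sharp)-\mathcal L_{k,\lambda}.$$

**Proposition 3** (Effective parameter preservation). *We have $\Delta_{k,\lambda}\ge0$, with equality if and only if $q_\phi=p(z|y,u,\theta)$ and $q_\psi=p(z|u,\theta)$. In that case $\mathcal L_{k,\lambda}=\ln p(y|u,\theta)$.*

These are the same encoders that make CELBO tight.

### 3.2 Optimization Algorithm

---

**Algorithm 1** Variational inference for DIG with a random threshold

1. Draw a minibatch of pairs $(y,u)$.
2. For each pair, draw $z_0,\dots,z_k$ by reparametrization, and draw $V_1,\dots,V_k$.
3. Take a gradient step in $(\theta,\phi,\psi)$ on the minibatch average of (5), and repeat.

---

**Proposition 4** (Bounded gradient). *CELBO-RT is a black-box objective with gradient constant $4+4\lambda$. If the reparametrized inputs are $K$-Lipschitz in the parameters, then*

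$$\|\nabla\hat{\mathcal L}_{k,\lambda}\|\le(4+4\lambda)K$$

*wherever the gradient exists. Also, $\mathbb E\nabla\hat{\mathcal L}_{k,\lambda}=\nabla\mathcal L_{k,\lambda}$ at almost every parameter.*

The bound does not depend on $k$, while increasing $k$ removes the error caused by an inexact $q_\psi$.

**Proposition 5** (Approximation error). *For fixed $(\theta,\phi,\psi)$, we have $\mathcal L_{k,0}\to\mathcal L_{\rm id}$ as $k\to\infty$. If $w\le MZ$, $s:=s_k(M)$ and $\lambda^*:=(1-s)/s$, then*

$$0\le\mathcal L_{\rm id}-\mathcal L_{k,\lambda^*}\le(1-1/M)^k\bigl(\ln M+\mathbb ER/s\bigr),$$

*where $\mathbb ER\le\mathbb E|\ln w_0|+k\,\mathbb E|\ln w_1|$.*

Thus $\mathcal L_{k,\lambda^*}$ is a lower bound on the conditional log likelihood of the original, unclipped model.

### 3.3 Optimal Domination

The following is our main result.

**Theorem 6** (Exact trade-off). *Let $k\ge1$ and $M>1$. Every black-box objective has gradient constant at least $4$. For $B\ge4$, put*

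$$C^*(B,k,M):=\max\Bigl\{1,\ \frac4{B\,s_k(M)}\Bigr\}.$$

*(a) CELBO-RT with $\lambda=B/4-1$ satisfies $\delta_{\rm id}\le C^*(B,k,M)\,\delta_{k,\lambda}$ on all $M$-bounded instances.*

*(b) No black-box objective with $k$ samples and gradient constant $B$ has a smaller domination constant on this class.*

*(c) If a critic is allowed, the domination constant is still at least $\max\{1,\,3/((B-1)s_k(M))\}$.*

*Parts (b) and (c) hold even if only $D_{\mathrm{KL}(y|u)}(\theta^*\|\theta)$ is to be dominated.*

The objective in (a) does not depend on $M$. By (c), a critic gains nothing at $B=4$, and it never gains more than a factor $4/3$.

Letting $M\to\infty$ shows that no black-box objective, with or without a critic, has a finite domination constant on all instances. This extends Proposition 6 of Miyaguchi et al. from their surrogate to the whole class, and from the full discrepancy to the predictive divergence alone.

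**Corollary 7.** *(a) Among black-box objectives with $k$ samples that satisfy $\mathbb E\Phi\le\ln p(y|u,\theta)$ whenever $w\le MZ$, the least gradient constant is $4/s_k(M)$.*

*(b) For $\lambda>0$, CELBO-RT also dominates the full discrepancy (3) on $M$-bounded instances:*

$$\delta_{\rm CELBO}\le\max\Bigl\{\frac1{s_k(M)},\ \frac1{\lambda\,s_k(M^\alpha)}\Bigr\}\,\delta_{k,\lambda}.$$

For example, the gradient bound $9K$ permits a valid lower bound for the original model as soon as $k\ge0.6M$.

**Unbounded weights.** CELBO is finite only if the weight has a finite $\alpha$-th moment. Under a bound on this moment, linear domination is impossible, but a sharp nonlinear version holds. Let $\omega_\Phi(\varepsilon)$ be the supremum of $\delta_{\rm id}$ over all instances satisfying

$$\delta_\Phi\le\varepsilon\qquad\text{and}\qquad\mathbb E(w_1/Z)^\alpha\le M^{\alpha-1}\ \text{ for almost every }u .$$

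The second condition says that the $\alpha$-Rényi divergence of the posterior from $q_\psi$ is at most $\ln M$.

**Theorem 8** (Optimal nonlinear domination). *Fix $\alpha>1$, $M>1$, $k\ge1$ and $B>4$. As $\varepsilon\to0$, CELBO-RT with $\lambda=B/4-1$ satisfies*

$$\omega(\varepsilon)=\Theta\Bigl(\bigl(\varepsilon/\ln(1/\varepsilon)\bigr)^{1-1/\alpha}\Bigr).$$

*The lower bound holds for every black-box objective with $k$ samples and gradient constant $B$, with or without a critic.*

### 3.4 Prediction Algorithm

Given a new $u$, draw $\tau$ as in training. Then draw up to $n$ fresh pairs $(z,V)$, with $z\sim q_\psi$ and $V$ uniform. Select the first $z$ with $w(z)/V>\tau$, or the last $z$ if there is none, and predict with $p(y|u,z,\theta)$. Let $p(y|u,\bar\theta_n)$ be the mean of this prediction, which is the limit of averaging independent repetitions.

**Proposition 9** (Prediction). *For every instance and all $k,n\ge1$ and $\lambda\ge0$,*

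$$D_{\mathrm{KL}(y|u)}(\theta^*\|\bar\theta_n)\le\delta_{k,\lambda}+\frac{\pi^2k}{6n}.$$

No bound on the weights is required. Proposition 4 of Miyaguchi et al. compares the mean predictor with the fitted model, whereas this statement compares it with the true law.

## 4 Comparison

We compare CELBO-RT with the two closest bounded-gradient objectives. The first is CELBO-SP, averaged over $k$ draws from $q_\psi$. The second is the self-normalized importance sampling (SNIS) bound of Lawson et al. (2019), which in the present setting reads

$$\ln r(z_0)-\ln\Bigl(\frac1{k+1}\sum_{i=0}^kw_i\Bigr). \tag{6}$$

**Proposition 10.** *On $M$-bounded instances, the domination constant of averaged CELBO-SP is at least $M$ for every $k$. That of (6) is at least $1+c_M/k$, where $c_M>0$ depends only on $M$.*

| Objective | Gradient constant | Critic | Domination constant |
|---|---|---|---|
| CELBO | $\infty$ | yes | $1$ |
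| CELBO-SP | $9$ | yes | $\ge M$ |
| SNIS | $4$ | no | $\ge1+c_M/k$ |
| CELBO-RT, $\lambda=0$ | $4$ | no | $1/(1-(1-1/M)^k)$ |
| CELBO-RT, $\lambda=\lambda^*$ | $4/(1-(1-1/M)^k)$ | no | $1$ |

Table 1: Guarantees on $M$-bounded instances.

The gradient constant $4$ by itself is shared with (6). Optimal domination by itself can also be had through pessimism, since replacing $\ln(w_0\vee\tau)-H_k$ by $\ln\max_iw_i$ can only lower the mean of (5). That term, however, converges to $\ln\operatorname{ess\,sup}w$ rather than to $\ln Z$. The random threshold gives optimal domination together with Propositions 2 and 5.

## 5 Related Work

The problem, the use of a clipped surrogate, and the notions of effective parameters and domination are due to Miyaguchi et al. (2022). Their upper bound builds on Dieng et al. (2017) and is related to that of Kuleshov & Ermon (2017). Recent unbiased upper bounds use a tangent to the logarithm (Senetaire et al., 2025; Ivanov et al., 2026). They are linear in the weight and hence have no finite gradient constant. Randomized debiasing of the log evidence (Goda & Ishikawa, 2019; Luo et al., 2020) uses an unbounded number of draws and lies outside Definition 1.

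Treating the output of a sampler as the model is the approach of Bauer & Mnih (2019) and Lawson et al. (2019), and Proposition 9 follows it. Objectives based on the largest weight appear in Li & Turner (2016).

The scores $w_i/V_i$ come from priority sampling (Duffield et al., 2007). Shin et al. (2026) return the candidate with the largest score as an approximate sample from the target, whereas we use the score itself as a clipping level. The order-statistic argument in Proposition 2 is the one that nested sampling (Skilling, 2006) applies to prior mass. Harmonic numbers also correct logarithmic bias in inverse binomial sampling (van Opheusden et al., 2020).

Hiding mass on a rarely sampled set is a standard device for lower bounds (McAllester & Stratos, 2020; Block & Polyanskiy, 2023). We combine it with the constraints that exactness and the Lipschitz condition place on an objective, which is what yields the exact constant.

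## 6 Conclusion

Random clipping makes the negative log integral of the surrogate unbiasedly estimable. It also attains the optimal trade-off between gradient size, sample size and domination.

The results are theoretical, and we have not tested the algorithm experimentally. The lower bounds concern Definition 1 and do not cover methods that exploit the structure of a particular model. Two cases remain open: the exact constant with a critic when $B>4$, and the endpoint $B=4$ of Theorem 8.

## A Proofs

### A.1 Proof of Proposition 2

The variables $w_i/V_i$, $1\le i\le k$, are independent, with the continuous survival function

$$A(t):=\Pr(w_i/V_i>t)=\mathbb E[1\wedge(w_i/t)]=Z(t)/t .$$

Hence the variables $A(w_i/V_i)$ are independent and uniform. Since $A$ is non-increasing, $A(\tau)$ is their minimum. So $-\ln A(\tau)$ is the maximum of $k$ standard exponential variables, which has mean $H_k$.

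The variable $\ln\tau$ is integrable, because $|\ln\tau|\le\sum_{i\ge1}(|\ln w_i|+|\ln V_i|)$. This proves the first identity.

Next, $\ln(w_0\vee\tau)=\ln\tau-\ln(1\wedge(\tau/w_0))$. Therefore

$$\mathcal L_{k,0}=\mathbb E\ln\frac{r(z_0)\,(1\wedge(\tau/w_0))}{Z(\tau)}=\mathbb E\ln\frac{p(y,z_0|u,\theta^\tau)}{q_\phi(z_0)} . \tag{7}$$

As $z_0$ and $\tau$ are independent, this is the second identity. ∎

### A.2 Proof of Proposition 3

By Proposition 2,

$$\Delta_{k,\lambda}=\bigl[\ln\mathbb E\,p(y|u,\theta^\tau)-\mathbb E\ln p(y|u,\theta^\tau)\bigr]+\mathbb E\,\mathrm{KL}\bigl(q_\phi\|p(z|y,u,\theta^\tau)\bigr)+\lambda\,\mathbb ER .$$

All three terms are nonnegative. If both encoders are exact, then $w\equiv Z<\tau$ and $R=0$. Nothing is clipped, all three terms vanish, and $\mathcal L_{k,\lambda}=\ln p(y|u,\theta)$.

Conversely, suppose the first two terms vanish. Then

$$p(y,z|u,\theta^\tau)=p(y|u,\theta^\sharp)\,q_\phi(z)\quad\text{for almost every }(\tau,z).$$

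Let $w_{\min}$ be the essential infimum of $w$ under $q_\psi$. Since $d_0$ is finite almost surely, $q_\phi$ is absolutely continuous with respect to $q_\psi$. By Fubini's theorem, we can fix $z$ with $q_\phi(z)>0$ and $x:=w(z)\ge w_{\min}$ such that the display holds for almost every $\tau$. By (4), the ratio $(x\wedge\tau)/Z(\tau)$ is then almost surely constant.

The function $A$ is strictly decreasing on $(w_{\min},\infty)$, so the law of $\tau$ charges every subinterval of this interval. By continuity, $(x\wedge t)/Z(t)$ is constant on all of it.

For $t>x$, this says that $Z(t)$ is constant, so $w\le x$ almost surely. If $w_{\min}<x$, it also says that $A$ is constant on $(w_{\min},x)$, a contradiction. Hence $w$ is constant and $q_\psi$ is exact. Nothing is then clipped, and the vanishing of the second term shows that $q_\phi$ is exact. ∎

### A.3 Proof of Proposition 4

The functions $\ln r(z_0)=a-b$ and $\ln w_i=c_i-d_i$ are $2$-Lipschitz in the supremum norm. Maxima, minima and added constants preserve this property. Thus, for fixed $V_1,\dots,V_k$, the term $\ln(w_0\vee\tau)$ is $2$-Lipschitz and $R$ is $4$-Lipschitz. This gives the constant $4+4\lambda$, which is preserved by averaging over the $V_i$. Condition 2 of Definition 1 is part of Proposition 3.

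Composition with $K$-Lipschitz inputs gives the gradient bound. By the theorems of Rademacher and Fubini, at almost every parameter the gradient exists almost surely. The difference quotients are bounded, so dominated convergence exchanges gradient and expectation there. ∎

### A.4 Proof of Proposition 5

**Lemma 11.** *Let $v,v_1,\dots,v_k$ be i.i.d. and positive, with $v\le M\,\mathbb Ev$. Then for every $x>0$,*

$$s_k(M)\,\ln\frac{\mathbb Ev}{x}\le\mathbb E\ln^+\frac{\max_iv_i}{x}.$$

*Proof.* Rescale so that $\mathbb Ev=1$. We may assume $x<1$, since otherwise the left side is nonpositive. Let $F(t):=\Pr(v>t)$, and for $t\in[x,M]$ let

$$m(t):=\mathbb E[(v\vee x)\wedge t]=x+\int_x^tF .$$

Then $m(t)\ge tF(t)$ and $m(t)\ge\mathbb E[v\wedge t]\ge t/M$. In particular, $m(M)\ge1$. Hence

$$\ln\frac1x\le\ln\frac{m(M)}{m(x)}=\int_x^M\frac{F(t)}{m(t)}\,dt\le\int_x^M\bigl(1\wedge MF(t)\bigr)\frac{dt}t .$$

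The map $F\mapsto1-(1-F)^k$ is concave and increasing. It vanishes at $0$ and equals $s_k(M)$ at $1/M$. It is therefore at least $s_k(M)(1\wedge MF)$. The claim follows because

$$\int_x^M\bigl(1-(1-F(t))^k\bigr)\frac{dt}t=\mathbb E\ln^+\frac{\max_iv_i}x.\qquad∎$$

We turn to the proposition. By (7),

$$\mathcal L_{k,0}-\mathcal L_{\rm id}=\mathbb E\,g(w_0,\tau),\qquad g(x,t):=\ln\frac Zx+\ln\frac{x\wedge t}{Z(t)} . \tag{8}$$

**Convergence.** Form the thresholds $\tau_k$ from a single infinite sequence of draws. Then $\tau_k\uparrow\infty$ almost surely, so $g(w_0,\tau_k)\to0$. Also,

$$|g(w_0,\tau_k)|\le\ln^+(w_0/\tau_1)+\ln(Z/Z(\tau_1)),$$

and the right side is integrable by Section A.1. Dominated convergence gives the first claim.

**Lower bound on the gap.** Let

$$\bar R(x):=\mathbb E[R\mid w_0=x]=\mathbb E\ln^+\frac{\max_{i\ge1}w_i}x+\mathbb E\ln^+\frac x{\min_{i\ge1}w_i}.$$

Jensen's inequality gives, with no bound on the weights,

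$$\ln\frac{x\wedge t}{Z(t)}\le\mathbb E\ln\frac{x\wedge t}{w_1\wedge t}\le\mathbb E\ln^+\frac x{w_1}. \tag{9}$$

Now assume $w\le MZ$. Lemma 11 and (9) give $g(x,t)\le\bar R(x)/s$ for all $x$ and $t$. Moreover, $g(w_0,t)=0$ for $t\ge MZ$. Since $A(MZ)=1/M$,

$$\Pr(\tau\ge MZ)=s. \tag{10}$$

The variables $w_0$ and $\tau$ are independent, so

$$\mathbb E\,g(w_0,\tau)\le(1-s)\,\mathbb E\bar R(w_0)/s=\lambda^*\,\mathbb ER .$$

By (8), this is $\mathcal L_{k,\lambda^*}\le\mathcal L_{\rm id}$.

**Upper bound on the gap.** If $x\le t$, then $g(x,t)\ge0$. If $t<x\le MZ$, then $Z(t)\le t$ gives $g(x,t)\ge\ln(Z/x)\ge-\ln M$. Thus $\mathbb E\,g(w_0,\tau)\ge-(1-s)\ln M$, and

$$\mathcal L_{\rm id}-\mathcal L_{k,\lambda^*}\le(1-s)\ln M+\lambda^*\mathbb ER .$$

This is the stated bound. Finally, $R\le\sum_{i=0}^k|\ln w_i|$. ∎

### A.5 Proof of Theorem 6

Write $s:=s_k(M)$.

**Part (a).** Define

$$D(u,t):=\mathbb E_*\bigl[\ln p(y|u,\theta^*)-\mathcal L_{\rm id}(\theta^t,\phi)\bigm|u\bigr].$$

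This is a sum of two averaged KL divergences, so it is nonnegative. For $t\ge MZ$, nothing is clipped, and $D(u,t)$ is the contribution of $u$ to $\delta_{\rm id}$. Given $u$, the threshold $\tau$ is independent of $y$. Proposition 2 and (10) therefore give

$$\delta_{k,0}=\mathbb E_*D(u,\tau)\ge s\,\delta_{\rm id}.$$

The identity in this display also shows that $\delta_{k,0}\ge0$ on every instance, bounded or not.

Proposition 5 gives $\delta_{k,\lambda^*}\ge\delta_{\rm id}$, where $(1+\lambda^*)s=1$. The function $\lambda\mapsto\delta_{k,\lambda}=\delta_{k,0}+\lambda\,\mathbb E_*R$ is affine and non-decreasing. Interpolating between $0$ and $\lambda^*$ yields

$$\delta_{k,\lambda}\ge\bigl(1\wedge(1+\lambda)s\bigr)\,\delta_{\rm id}\qquad(\lambda\ge0).$$

Setting $1+\lambda=B/4$ proves (a).

**Constant inputs.** Let $\Phi[a,b,c,d]$ denote the value of $\Phi$ when all $c_i=c$ and all $d_i=d$. If there is a critic, set $f=c-d$. We claim that

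$$\Phi[a,b,c,d]=a-b-c+d\qquad\text{whenever }b\ge d. \tag{11}$$

To see this, let $u$ and $z$ be independent and uniform on $[0,e^{d-c}]$ and $[0,e^{-d}]$, respectively. Let $y$ be uniform on $[0,e^{c-a}]$ if $z\le e^{-b}$, and uniform on $[-2,-1]$ otherwise. Use the exact encoders.

For $y\in[0,e^{c-a}]$, the inputs are almost surely the given constants. Also $\ln Z=c-d$ and $\ln p(y|u,\theta)=a-b-c+d$. Condition 2 of Definition 1 now gives (11).

In particular, $\Phi[1,1,-1,1]-\Phi[0,2,0,0]=4$. Without a critic, these two inputs are at distance $1$, so $B\ge4$.

**A hard instance.** Fix $\rho\in(0,1)$, $L>0$ and an integer $N\ge e^L$. Put $Z:=1-\rho+\rho e^L$, and let $u$ be uniform on $[0,1/Z]$ under both $\theta$ and $\theta^*$. The latent space consists of disjoint intervals $I$ and $J$, of lengths $1-\rho$ and $\rho e^{L/2}$. Set

$$\bigl(p(u,z|\theta),\,q_\psi(z)\bigr):=\begin{cases}(1,\,1),&z\in I,\\ (e^{L/2},\,e^{-L/2}),&z\in J.\end{cases}$$

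Then $q_\psi(J)=\rho$, and $w$ equals $1$ on $I$ and $e^L$ on $J$.

Split $I$ into $N$ equal cells. Under $\theta$, let $y$ be uniform on $[(j-1)/N,j/N)$ when $z$ is in the $j$-th cell, and uniform on $[-2,-1]$ when $z\in J$. Under $\theta^*$, let $y$ be uniform on $[0,1)$. Let $q_\phi$ be exact, and set $f=0$ if there is a critic. Then

$$\delta_{\rm id}=D_{\mathrm{KL}(y|u)}(\theta^*\|\theta)=\ln\Bigl(1+\frac{\rho e^L}{1-\rho}\Bigr). \tag{12}$$

Almost surely, $a=\ln N$, $b=\ln N-\ln(1-\rho)\ge L$ and $(c_0,d_0)=(0,0)$. Every other pair $(c_i,d_i)$ is $(0,0)$ or $(L/2,-L/2)$.

If no draw lies in $J$, then (11) gives $\Phi=a-b=\ln(1-\rho)$. Otherwise we compare with a constant input.

- *Without a critic.* The input is within distance $L/4$ of $[a+\frac L4,\,b-\frac L4,\,\frac L4,\,-\frac L4]$. By (11), $\Phi$ equals $a-b$ there. Hence $\Phi\ge a-b-\kappa L$ with $\kappa:=B/4$.
- *With a critic.* The input is within distance $L/3$ of $[a+\frac L3,\,b-\frac L3,\,\frac L6,\,-\frac L6]$, whose critic value is $L/3$. By (11), $\Phi$ equals $a-b+L/3$ there. Hence $\Phi\ge a-b-\kappa L$ with $\kappa:=(B-1)/3$.

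Since $\ln p(y|u,\theta^*)=0$, in both cases

$$\delta_\Phi\le-\ln(1-\rho)+\kappa L\bigl(1-(1-\rho)^k\bigr). \tag{13}$$

**Parts (b) and (c).** Take $\rho=1/M$. The instance is $M$-bounded because $Z\ge\rho e^L$. As $L\to\infty$, (12) equals $L+O(1)$, and (13) is at most $\kappa sL+O(1)$. Any domination constant therefore satisfies $C\ge1/(\kappa s)$.

Finally, an instance with exact encoders and an incorrect $\theta$ has $\delta_\Phi=D_{\mathrm{KL}(y|u)}(\theta^*\|\theta)=\delta_{\rm id}>0$. Hence $C\ge1$. ∎

### A.6 Proof of Corollary 7

(a) Propositions 4 and 5 give a valid lower bound with gradient constant $4(1+\lambda^*)=4/s_k(M)$. Conversely, a valid lower bound dominates the predictive divergence with $C=1$. Theorem 6(b) then forces $B\ge4/s_k(M)$.

(b) We have $w^\alpha\le M^\alpha Z^\alpha\le M^\alpha\,\mathbb Ew_1^\alpha$, so Lemma 11 applies to $w^\alpha$ with $M^\alpha$ in place of $M$. Jensen's inequality gives $\ln(x/Z)\le\mathbb E\ln^+(x/w_1)$. Thus, for every $x>0$,

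$$\frac1\alpha\ln\mathbb E(w_1/Z)^\alpha=\frac1\alpha\ln\frac{\mathbb Ew_1^\alpha}{x^\alpha}+\ln\frac xZ\le\frac{\bar R(x)}{s_k(M^\alpha)} .$$

Set $x=w_0$ and average. With (3) and Theorem 6(a), this gives

$$\delta_{\rm CELBO}\le\frac{\delta_{k,0}}{s_k(M)}+\frac{\mathbb E_*R}{s_k(M^\alpha)}.$$

The claim follows from $\delta_{k,\lambda}=\delta_{k,0}+\lambda\,\mathbb E_*R$, both terms being nonnegative. ∎

### A.7 Proof of Theorem 8

**Upper bound.** Suppose $\delta_{k,\lambda}\le\varepsilon$. Since $\delta_{k,0}\ge0$, we have $\delta_{k,0}\le\varepsilon$ and $\mathbb E_*R\le\varepsilon/\lambda$. By (8) and (9),

$$\delta_{\rm id}\le\delta_{k,0}+\mathbb E_*R+\mathbb E_*\ln^+(Z/w_0). \tag{14}$$

Fix $u$ and rescale the weights so that $Z=1$. Let $x<1<t$. For $v\in[x,t]$, concavity gives $\ln(v/x)\ge(v-x)\ln(t/x)/t$. Hence, for all $v>0$,

$$v-x\le\frac{t\ln^+(v/x)}{\ln(t/x)}+v\,\mathbf 1\{v>t\}.$$

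Put $v=w_1$ and take expectations. The moment bound gives

$$1-x\le\frac{t\,\bar R(x)}{\ln(t/x)}+(M/t)^{\alpha-1}. \tag{15}$$

If $x\ge1/2$, combine (15) with $\ln(1/x)\le2(1-x)$. If $x<1/2$, apply (15) at $t_0:=4^{1/(\alpha-1)}M$, which gives $\ln(1/x)\le\ln(t_0/x)\le4t_0\bar R(x)$. Thus, for all $x>0$ and $t>1$,

$$\ln^+\frac1x\le\Bigl(4t_0+\frac{2t}{\ln t}\Bigr)\bar R(x)+2(M/t)^{\alpha-1}.$$

Substitution in (14) yields

$$\delta_{\rm id}\le\varepsilon+\frac\varepsilon\lambda\Bigl(1+4t_0+\frac{2t}{\ln t}\Bigr)+2(M/t)^{\alpha-1}.$$

For $\varepsilon\le1/e$, choose $t=(\ln(1/\varepsilon)/\varepsilon)^{1/\alpha}$. Then $\ln t\ge\ln(1/\varepsilon)/\alpha$, and every term is $O\bigl((\varepsilon/\ln(1/\varepsilon))^{1-1/\alpha}\bigr)$.

**Lower bound.** Use the hard instance with large $L$ and $\rho=(M^{\alpha-1}-1)e^{-\alpha L}$. Since $Z\ge1$,

$$\mathbb E(w_1/Z)^\alpha\le1+\rho e^{\alpha L}=M^{\alpha-1}.$$

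By (12) and (13), there are constants $C_1,C_2>0$ such that, for all large $L$,

$$\delta_{\rm id}\ge C_1e^{-(\alpha-1)L},\qquad\delta_\Phi\le C_2Le^{-\alpha L}.$$

For small $\varepsilon$, let $L$ be the larger solution of $C_2Le^{-\alpha L}=\varepsilon$. Then $L=\Theta(\ln(1/\varepsilon))$ and $\delta_{\rm id}\ge C_1\bigl(\varepsilon/(C_2L)\bigr)^{1-1/\alpha}$. ∎

### A.8 Proof of Proposition 9

Given $\tau$, each trial succeeds with probability $A:=A(\tau)$. A successful draw has density $q_\psi(z)(w(z)\wedge\tau)/Z(\tau)=p(z|u,\theta^\tau)$. Hence

$$p(y|u,\bar\theta_n)\ge\mathbb E\bigl[(1-(1-A)^n)\,p(y|u,\theta^\tau)\bigr].$$

By Proposition 2, $\mathbb E(1-A)^m=k/(k+m)$ and $\mathbb E\ln p(y|u,\theta^\tau)\ge\mathcal L_{k,0}$. Jensen's inequality and the power series of the logarithm give

$$\ln p(y|u,\bar\theta_n)\ge\mathcal L_{k,0}-\sum_{j\ge1}\frac k{j(k+nj)}\ge\mathcal L_{k,\lambda}-\frac{\pi^2k}{6n}.$$

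Averaging over $\theta^*$ completes the proof. ∎

### A.9 Proof of Proposition 10

**CELBO-SP.** On the hard instance with $\rho=1/M$ and $f=0$, expression (2) equals $\ln(1-\rho)-L\,\mathbf 1\{z_1\in J\}$. Its excess loss is $L/M+O(1)$, and averaging over draws does not change this. By (12), $\delta_{\rm id}=L+O(1)$. Letting $L\to\infty$ gives $C\ge M$.

**SNIS.** Use the same model with $\rho=1/2$ and $L=\ln M$, which is $M$-bounded. Change $\theta^*$ so that $y$ is generated by drawing $z\sim q_\psi$ and applying $p(y|u,z,\theta)$.

The value of $y$ reveals whether $z$ lies in $J$ or, if not, in which cell of $I$. The weight is constant on each of these sets. Therefore $z_0$ has marginal law $q_\psi$, and $\delta_{\rm id}=-\mathbb E\ln(w_1/Z)$ is a positive constant depending only on $M$.

Let $W$ be the average of $w_0/Z,\dots,w_k/Z$. On $(0,M]$, Taylor's theorem gives $\ln x\le x-1-(x-1)^2/(2M^2)$. Hence

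$$\delta_\Phi=\delta_{\rm id}+\mathbb E_*\ln W\le\delta_{\rm id}-\frac{\operatorname{Var}(w_1/Z)}{2M^2(k+1)} .$$

The variance is positive and depends only on $M$, so $C\ge1+c_M/k$. ∎
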